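# Multi-Source Conformal Inference Without an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals for a target population are often calibrated with labeled data from other sites, some of which do not share the target's conditional outcome distribution. Liu, Levis, Normand and Han (2024) bound the resulting coverage error when an oracle has discarded these incompatible sites. In this paper, we give a finite-sample bound that only requires the compatible sites to hold a majority of the weight. It contains the oracle bound as a special case, removes its first-order nuisance term, and allows any number of sites. With $K$ sources of size $n$, of which an unknown set of $q$ is incompatible, the price of having no oracle is
$$\frac{q}{K\sqrt{n\min\{n,\log(e+q^2/K)\}}}.$$
Our procedure attains this without knowing $q$, and improves on the order $q/(K\sqrt n)$ of robust federated aggregation. We prove a matching minimax lower bound, jointly in the sample sizes and nuisance errors. For a fixed fraction of incompatible sources without covariate shift, we also find the exact asymptotic constant.

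## 1. Introduction

Conformal inference turns a fitted model into prediction intervals by calibrating a threshold for a score (Vovk et al., 2005). Under covariate shift, calibration can use density ratios (Tibshirani et al., 2019) or a doubly robust estimating equation (Yang et al., 2024). Liu et al. (2024) extended the second approach to several sites by averaging site-specific thresholds. Their main guarantee under heterogeneity, their Theorem 2.9, has three limitations. The weights must vanish on every incompatible site. The remainder has a term of first order in the nuisance errors. Finally, the site proportions are fixed, so the bound cannot show how much a large network improves on the target alone.

Several lines of work address unknown compatibility. Penalized weights can exclude a fixed biased source asymptotically (Han et al., 2021; Liu et al., 2025), but adaptation to all bias configurations is in general impossible (Chakraborty and Maity, 2026). Guo et al. (2023) construct confidence intervals when a majority of sites agree. In conformal prediction, Bashari et al. (2025) limit the coverage lost to a poor auxiliary sample, Hore et al. (2026) select sources locally, and Kang et al. (2024) allow malicious sites. If $q$ of $K$ sites report arbitrary data, robust aggregation has error of order $(Kn)^{-1/2}+q/(K\sqrt n)$, which is optimal in that model (Qiao and Valiant, 2018; Yin et al., 2018).

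An incompatible site, however, still provides an i.i.d. sample from some distribution. We use this to build site-level votes whose expectations lie in $[-1,1]$ at every site, yet respond to a coverage error more steeply than any vote confined to $[-1,1]$. The votes give a doubly robust coverage bound without an oracle (Theorem 2.4). We then determine the minimax rate (Theorem 3.1) and, for known density ratios, the exact constant (Theorem 3.2).

Our work is technically closest to two other problems. The first is estimation of a Gaussian null mean (Cai and Jin, 2010; Carpentier et al., 2021), where Kotekal and Gao (2025) found the factor $\sqrt{\log(e+q^2/K)}$. Our sites have unknown, non-Gaussian distributions and estimated nuisance functions, and the Gaussian rate fails when $\log(q^2/K)\gg n$. The second is estimation of a population of binomial parameters in Wasserstein distance, where Tian et al. (2017) and Vinayak et al. (2019) found the scales $1/n$ and $1/\sqrt{n\log K}$. These papers determine rates. We know of no earlier exact constant for our problem or its Gaussian analogue. Unbiased polynomial estimation and its dual, moment matching, go back at least to Lepski et al. (1999).

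## 2. Prediction interval construction

### 2.1 Notation and background

We observe i.i.d. copies of $(X,T,R,RY)$. Here $T=0$ is the target site, $T=1,\dots,K$ are the sources, and $R$ indicates that $Y$ is observed. Fix $\alpha\in(0,1)$, write $\beta=1-\alpha$, and let $S=S(X,Y)$ be a fixed score. After a logistic transformation we may take $S\in[0,1]$.

**Assumption 2.1 (Missing at random and positivity).** $R$ and $Y$ are independent given $(T,X)$, and $\mathbb P(R=1\mid T,X)$ is bounded away from zero.

Let $P_*$ be the law of $X$ given $(T=0,R=0)$, and $P_k$ its law given $(T=k,R=1)$. Define
$$m_k(r,x)=\mathbb P(S\le r\mid X=x,T=k,R=1),\qquad \omega_k=\frac{dP_*}{dP_k},\qquad F(r)=P_*m_0(r,\cdot).$$
Site $k$ is *compatible* if $m_k=m_0$. This includes the target and every source with the same conditional outcome distribution. For $\widehat C_\alpha(x)=\{y:S(x,y)\le\widehat r\}$, the coverage error given the data is
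$$\Delta=\mathbb P\{Y\in\widehat C_\alpha(X)\mid T=0,R=0,\text{data}\}-(1-\alpha)=F(\widehat r)-\beta .$$

**Assumption 2.2 (Regular quantile).** For some $r_0\in[0,1]$ and $\Lambda\ge1$,
$$\Lambda^{-1}|r-r_0|\le|F(r)-\beta|\le\Lambda|r-r_0|\quad\text{for all }r\in[0,1].$$

This holds for some $\Lambda$ whenever $F$ has a positive derivative at its $\beta$-quantile. That is part of condition (iii) in Lemma A.1 of Liu et al. (2024).

A training fold supplies estimates $\widehat m_k\in[0,1]$ and $\widehat\omega_k\in[0,B]$, where $B\geq1$, and weights $w_k\ge0$ summing to one. We condition on this fold and on the labels $(T,R)$ in the calibration fold. What remains is a sample of $n_*$ covariates from $P_*$, with empirical measure $\mathbb P_*$, and an independent i.i.d. sample $(X_{ki},S_{ki})_{i\le n_k}$ at each site. With $\|\cdot\|_k$ the $L_2(P_k)$ norm, put
$$R_k=\|\widehat\omega_k-\omega_k\|_k\,\sup_r\|\widehat m_k(r,\cdot)-m_k(r,\cdot)\|_k .$$
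Since $\omega_0$ is proportional to the target's odds of missingness, the existing guarantee reads as follows.

**Theorem 2.3 (Liu et al., 2024, Theorem 2.9).** *Fix $K$ and the data distribution, and let $N$ be the total sample size. Suppose $w_k=0$ at every source whose conditional outcome distribution differs from the target's. Under Assumption 2.1, monotonicity of the $\widehat m_k$, and conditions (i)–(iii) of their Lemma A.1, their weighted threshold satisfies*
$$\Delta=O_{\mathbb P}\Big(N^{-1/2}+\sum_kw_kR_k+\sum_{k\ge1}w_k\sup_r\|\widehat m_k(r,\cdot)-\widehat m_0(r,\cdot)\|_{L_2(\mathbb P)}\Big).$$

### 2.2 Site-level votes

For each candidate threshold $r$, site $k$ computes the doubly robust terms
$$\xi_{ki}(r)=\frac{\widehat\omega_k(X_{ki})\{I(S_{ki}\le r)-\widehat m_k(r,X_{ki})\}+\mathbb P_*\widehat m_k(r,\cdot)-\beta}{B+1}\in[-1,1]$$
and their average $\bar\xi_k(r)$. As in Yang et al. (2024), the same fit $\widehat m_k$ appears in both places. Define the bias
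$$b_k=\sup_r\big|(B+1)\,\mathbb E\xi_{k1}(r)-\{F(r)-\beta\}\big|.$$
When $\omega_k$ exists, the expression inside the absolute value equals $P_k[(\widehat\omega_k-\omega_k)(m_k-\widehat m_k)]+P_*(m_k-m_0)$. Hence
$$b_k\le R_k+\sup_r|P_*\{m_k(r,\cdot)-m_0(r,\cdot)\}|.\tag{1}$$

Discard the sites of weight zero, and put
$$n=\min_kn_k,\qquad\sigma^2=\sum_kw_k^2/n_k .$$

The votes compose two polynomials. For odd $l$ and $z\in[-1,1]^l$, let $\operatorname{Maj}_l(z)$ be the expected sign of the sum of $l$ independent $\pm1$ variables with means $z_1,\dots,z_l$. For odd $d$, let $T_d$ be the Chebyshev polynomial of the first kind, and define
$$p_d(x)=\frac{\int_0^x\{T_d(u)/u\}^2\,du}{\int_0^1\{T_d(u)/u\}^2\,du}=\sum_{j=1}^{2d-1}a_{dj}x^j .$$

Let $\mathcal D$ be the set of odd positive $d$ with $2d-1\le n$. Given $d\in\mathcal D$ and a batch of $n$ terms $\xi_{ki}(r)$, form $2d-1$ disjoint blocks of size $l$, the largest odd integer not exceeding $n/(2d-1)$. Let $V_j$ be $\operatorname{Maj}_l$ of block $j$. The *vote* of the batch is
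$$U=\sum_{j=1}^{2d-1}a_{dj}V_1\cdots V_j .\tag{2}$$
Site $k$ reports $U_{k,d}(r)$, the average vote over $\lfloor n_k/n\rfloor$ disjoint batches.

Because (2) is multilinear, its expectation depends only on the mean of the $\xi_{ki}(r)$, given $\mathbb P_*$. No variance estimate or normal approximation is needed. The expectation lies in $[-1,1]$ and has slope of order $\sqrt{nd}$ at zero, while the vote itself is bounded by $6^d$ (Lemma A.1). A larger $d$ therefore reduces the influence of incompatible sites, at the cost of noise that averages out across sites.

### 2.3 Aggregation of the votes

We choose $d$ in the manner of Lepski (1990). We then convert decisions at each $r$ into a threshold by rearrangement (Chernozhukov et al., 2010).

**Algorithm 1 (Multi-source calibration by voting).** The input includes a margin $\gamma\in(0,1/2]$. Put $a=2/\sqrt{\gamma n}$, $s=\sqrt{2n}\,\sigma$ and $t_d=36^ds$.

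1. Label $r\in[0,1]$ *high* if the sites with $\bar\xi_k(r)>a$ have total weight above $1/2$. Label it *low* if the sites with $\bar\xi_k(r)<-a$ do.
2. Otherwise compute $\Psi_d=\sum_kw_kU_{k,d}(r)$ for $d\in\mathcal D$. Let $\widehat d$ be the largest $d$ with $|\Psi_d|\ge t_d$, or $1$ if there is none. Label $r$ low if $\Psi_{\widehat d}<0$, and high otherwise.
3. Let $\widehat r$ be the Lebesgue measure of the set of low points. Return $\widehat C_\alpha(x)=\{y:S(x,y)\le\widehat r\}$.

**Theorem 2.4 (Coverage without an oracle).** *Suppose Assumptions 2.1 and 2.2 hold. Let $\mathcal G$ be any set of sites such that $\bar w=\sum_{k\notin\mathcal G}w_k\le1/2-\gamma$, and put*
$$\ell=\min\Big\{n,\ \log\Big(e+\frac{\bar w^2}{n\sigma^2}\Big)\Big\}.$$
*For all sample sizes and all $K$, Algorithm 1 satisfies*
$$\mathbb E|\Delta|\le C_\gamma B\Lambda^2\Big\{\frac1{\sqrt{n_*}}+\sigma+\sum_{k\in\mathcal G}w_kb_k+\frac{\bar w}{\sqrt{n\ell}}\Big\},\tag{3}$$
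*where $C_\gamma$ depends only on $\gamma$.*

The algorithm uses neither $\mathcal G$ nor $\bar w$, so (3) holds for the best choice of $\mathcal G$. Outside $\mathcal G$, the distributions and the accuracy of the nuisance estimates are unrestricted. By (1), nearly compatible sites may be included in $\mathcal G$. Compatible sites with poor nuisance estimates may be left out. The bound also controls the marginal coverage error $|\mathbb E\Delta|$.

**Corollary 2.5.** *Fix $K$ and a distribution satisfying Assumptions 2.1 and 2.2, with all sites and the event $\{T=0,R=0\}$ having positive probability. If the incompatible sites have total weight at most $1/2-\gamma$, then*
$$\Delta=O_{\mathbb P}\Big(N^{-1/2}+\sum_{k\ \mathrm{compatible}}w_kR_k\Big).$$

This follows from (1), (3) and Markov's inequality, because $n_*$ and every $n_k$ are of order $N$. The corollary applies to all weights allowed by Theorem 2.3, under fewer conditions and without the first-order term. If $w_0\ge1/2+\gamma$, it places no condition on the sources.

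## 3. Minimax optimality

### 3.1 The rate

We use the structure-agnostic formulation of Balakrishnan et al. (2023). A rule receives the calibration data and the nuisance estimates, and returns a possibly randomized threshold. Let $n_1=\dots=n_K=n$, with $n_0\ge1$ arbitrary. Let $\mathcal M$ contain all distributions and nuisance estimates such that:

- Assumptions 2.1 and 2.2 hold, and $\omega_k,\widehat\omega_k\le B$;
- at most $q$ sources are incompatible;
- $\sup_r\|\widehat m_k(r,\cdot)-m_0(r,\cdot)\|_k\le\delta$ at every compatible site;
- $\|\widehat\omega_0-\omega_0\|_0\le\epsilon_0$, and $\|\widehat\omega_k-\omega_k\|_k\le\epsilon_1$ at every compatible source.

We allow $n_*=\infty$, meaning that $P_*$ is known.

**Theorem 3.1 (Minimax coverage error).** *Let $B,\Lambda\ge2$, $\delta\in(0,1]$ and $\epsilon_0,\epsilon_1\in[n_*^{-1/2},1]$. Define*
$$\psi=\frac1{\sqrt{Kn}}+\frac{q}{K\sqrt{n\min\{n,\log(e+q^2/K)\}}}\quad\text{if }q\le(1/2-\gamma)K,$$
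*and $\psi=\infty$ if $q\ge K/2$. In both cases, with constants depending only on $(\alpha,\gamma,B,\Lambda)$,*
$$\inf_{\widehat r}\sup_{\mathcal M}\mathbb E|\Delta|\asymp\frac1{\sqrt{n_*}}+\min\Big\{\delta,\ \frac1{\sqrt{n_0}}+\epsilon_0\delta,\ \psi+\epsilon_1\delta\Big\}.$$

The three entries correspond to the plug-in rule, target-only calibration, and Algorithm 1 with equal weights on the sources. For $q\le(1/2-\gamma)K$, the term $\psi$ has the oracle order $(Kn)^{-1/2}$ exactly when $q=O(\sqrt K)$. Once half the sources may be incompatible, their calibration data do not improve the worst-case rate.

### 3.2 The exact constant

Let $\mathcal M_B$ be the model in which Assumption 2.1 holds, $F$ is continuous, at most $q$ sources are incompatible, and all $\omega_k$ are known and bounded by $B$. The case $B=1$ has no covariate shift. Define
$$h(y)=(1+y)\log(1+y)+(1-y)\log(1-y),\qquad J=\max\{x\in[0,n]:nh(x/n)\le\log K\}.$$

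**Theorem 3.2 (Exact asymptotics).** *Let $n,K\to\infty$ with $q/K\to\tau\in(0,1/2)$, $n_0=O(n)$ and $\log n=K^{o(1)}$. Then*
$$\inf_{\widehat r}\sup_{\mathcal M_1}\mathbb E|\Delta|\sim\frac{\sqrt{\alpha(1-\alpha)}}{J}\arcsin\frac{\tau}{1-\tau}.$$
*If also $\log K=o(n)$, then for every fixed $B\ge1$,*
$$\inf_{\widehat r}\sup_{\mathcal M_B}\mathbb E|\Delta|\sim\sqrt{\frac{B\alpha(1-\alpha)}{n\log K}}\arcsin\frac{\tau}{1-\tau}.$$

We have $J\sim\sqrt{n\log K}$ when $\log K=o(n)$, and $J=n$ once $K\ge4^n$. Beyond that point further sites give no first-order improvement. The constant stays bounded as $\tau\uparrow1/2$, although the benefit of the sources disappears at $q=K/2$.

## 4. Discussion

A weighted majority of compatible sites can replace the oracle in multi-source conformal inference. The cost is smaller than the cost of protecting against arbitrary reports, because incompatible sites still contribute independent observations.

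The results have several limits. Like Theorem 2.3, they bound the coverage error and do not assert exact finite-sample coverage. Optimality is proved for sources of equal size, and the constants in Theorem 3.1 are not uniform as $\gamma\downarrow0$. The rule attaining Theorem 3.2 differs from Algorithm 1 and uses $q$ and the true density ratios. The exact constant with estimated nuisance functions remains open. Finally, the thresholds $t_d$ were chosen for a short proof and activate high-degree votes only in very large networks. We have not studied practical tuning.

## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

Bashari, M., Lotan, R. M., Lee, Y., Dobriban, E., and Romano, Y. Synthetic-powered predictive inference. arXiv:2505.13432, 2025.

Borwein, P. and Erdélyi, T. *Polynomials and Polynomial Inequalities*. Springer, 1995.

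Cai, T. T. and Jin, J. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 2010.

Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. Estimating minimum effect with outlier selection. *Ann. Statist.*, 2021.

Chakraborty, A. and Maity, S. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

Chernozhukov, V., Fernández-Val, I., and Galichon, A. Quantile and probability curves without crossing. *Econometrica*, 2010.

Diaconis, P., Khare, K., and Saloff-Coste, L. Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.*, 2008.

Guo, Z., Li, X., Han, L., and Cai, T. Robust inference for federated meta-learning. arXiv:2301.00718, 2023.

Han, L., Hou, J., Cho, K., Duan, R., and Cai, T. Federated adaptive causal estimation (FACE) of target treatment effects. arXiv:2112.09313, 2021.

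Hore, R., Chatterjee, A., and Choudhury, S. Multi-source conformal prediction: leveraging heterogeneity via localization. arXiv:2609.14531, 2026.

Kang, M., Lin, Z., Sun, J., Xiao, C., and Li, B. Certifiably Byzantine-robust federated conformal prediction. *ICML*, 2024.

Kotekal, S. and Gao, C. Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inf. Theory*, 2025.

Lepski, O. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

Liu, Y., Levis, A. W., Normand, S.-L., and Han, L. Multi-source conformal inference under distribution shift. *ICML*, 2024. arXiv:2405.09331.

Liu, Y., Levis, A. W., Zhu, K., Yang, S., Gilbert, P. B., and Han, L. Targeted data fusion for region-specific survival effects in the AMP HIV prevention trials. arXiv:2501.18798, 2025.

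Park, S., Dobriban, E., Lee, I., and Bastani, O. PAC prediction sets under covariate shift. *ICLR*, 2022.

Qiao, M. and Valiant, G. Learning discrete distributions from untrusted batches. *ITCS*, 2018.

Tian, K., Kong, W., and Valiant, G. Learning populations of parameters. *NeurIPS*, 2017.

Tibshirani, R. J., Barber, R. F., Candès, E., and Ramdas, A. Conformal prediction under covariate shift. *NeurIPS*, 2019.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

Yang, Y., Kuchibhotla, A. K., and Tchetgen Tchetgen, E. Doubly robust calibration of prediction sets under covariate shift. *J. R. Stat. Soc. B*, 2024.

Yin, D., Chen, Y., Ramchandran, K., and Bartlett, P. Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*, 2018.

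## A. Technical Details

We use two classical inequalities (Borwein and Erdélyi, 1995, Section 5.1).

- **Bernstein.** A polynomial $p$ of degree at most $L$ with $|p|\le1$ on $[-1,1]$ satisfies $|p'(x)|\le L/\sqrt{1-x^2}$.
- **Bernstein–Szegő.** A real trigonometric polynomial $g$ of degree at most $L$ with $|g|\le1$ satisfies $(g')^2+L^2g^2\le L^2$.

We write $D_x$ for the unit mass at $x$. Other auxiliary notation is local to each proof.

### A.1 Proof of Theorem 2.4

Constants depend only on $\gamma$. Let $\rho$ be the expression in braces in (3). For $r\ne r_0$ put $\theta=\{F(r)-\beta\}/(B+1)$. The correct label is low for $r<r_0$ and high for $r>r_0$. We will show that
$$\mathbb P(r\text{ is mislabeled})\le C\rho^2/\theta^2.\tag{4}$$
Since $|\widehat r-r_0|$ is at most the measure of the mislabeled points, Fubini's theorem and Assumption 2.2 then give
$$\mathbb E|\Delta|\le\Lambda\int_0^1\min\Big\{1,\frac{CB^2\Lambda^2\rho^2}{(r-r_0)^2}\Big\}dr\le C'B\Lambda^2\rho .$$
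We count $\Psi_{\widehat d}=0$ as an error, so the two signs of $\theta$ are symmetric and we take $\theta>0$. We may assume $\theta\ge C_0\rho$ for a large constant $C_0$, since (4) is otherwise trivial.

*Step 1: conditioning on the unlabeled sample.* Let $\theta_k$ be the mean of $\xi_{k1}(r)$ given this sample, and let $e_k=|\theta_k-\theta|$. Then
$$\sum_{k\in\mathcal G}w_ke_k\le\sum_{k\in\mathcal G}w_kb_k+\zeta,\qquad\zeta=\sum_kw_k|(\mathbb P_*-P_*)\widehat m_k(r,\cdot)|,$$
and $\mathbb E\zeta^2\le1/n_*$ by Jensen's inequality. Let $\kappa\le\gamma/8$ be a small constant, fixed in Step 3. If $C_0\ge2/\kappa$, then
$$\sum_{k\in\mathcal G}w_ke_k\le\kappa\theta\tag{5}$$
outside an event of probability at most $C/(n_*\theta^2)$. From now on we condition on an unlabeled sample satisfying (5). The $\xi_{ki}(r)$ are then independent. The set $\mathcal H=\{k\in\mathcal G:e_k\le\theta/2\}$ has weight at least $1/2+\gamma-2\kappa\ge1/2+3\gamma/4$.

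*Step 2: the first stage of the algorithm.* Let $u=\max(a,\theta/4)$ and
$$W=\sum_{k\in\mathcal H}w_kI(|\bar\xi_k-\theta_k|\ge u).$$
The $k$th indicator has mean at most $1/(n_ku^2)\le\gamma/4$. Thus $\mathbb EW\le\gamma/4$ and $\operatorname{Var}W\le16\sigma^2/\theta^2$. By Chebyshev's inequality, $W<3\gamma/4$ except with probability $C\sigma^2/\theta^2$.

When $W<3\gamma/4$, sites of total weight above $1/2$ have $\bar\xi_k>\theta/2-u$. If $\theta\ge4a$, then $\theta/2-u\ge a$, so $r$ is labeled high and (4) follows. If $\theta<4a$, then $\theta/2-u\ge-a$, so the first stage does not label $r$ low. It remains to bound $\mathbb P(\Psi_{\widehat d}\le0)$ for $\theta<4a$.

*Step 3: expected votes.* Put $z=\sqrt{nd}\,\theta$. We claim that, for constants $C_1\ge1$ and $c_1>0$,
$$z\ge C_1\bar w\quad\Longrightarrow\quad\mathbb E\Psi_d\ge c_1\min(1,z).\tag{6}$$
By Lemma A.1 below, $\mathbb E\Psi_d=\sum_kw_kg_d(\theta_k)$, and there is a constant $z_0$ such that $g_d(\theta/2)\ge1-\gamma/2$ when $z\ge z_0$. For such $z$,
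$$\mathbb E\Psi_d\ge2\sum_{k\in\mathcal H}w_k-1-\gamma/2\ge\gamma .$$
For $z<z_0$, the lemma bounds $g_d(\theta_k)$ below by $cz$ on $\mathcal H$, by $-C\sqrt{nd}\,e_k$ on $\mathcal G\setminus\mathcal H$, and by $-1$ elsewhere. These constants do not depend on $\kappa$. By (5),
$$\mathbb E\Psi_d\ge cz/2-C\kappa z-\bar w .$$
Taking $\kappa$ small and $C_1$ large proves (6).

*Step 4: the selected degree.* Let $d_*$ be the largest $d\in\mathcal D$ with $t_d\le c_1\bar w/2$, or $1$ if there is none. The definitions of $t_d$ and $\mathcal D$ give $d_*\ge c\ell$. For large $C_0$ we therefore have $\sqrt{nd_*}\,\theta\ge C_1\bar w$. By (6),
$$\mathbb E\Psi_d\ge\mu:=c_1\min(1,\sqrt{nd_*}\,\theta)\quad\text{for all }d\ge d_*.$$
If $d_*>1$, then $t_{d_*}\le c_1\bar w/2\le\mu/2$. Also $\mu/s\ge c\theta/\sigma$, because $\sqrt n\,\theta<8/\sqrt\gamma$.

Suppose $\Psi_{d_*}>\mu/2$ and $\Psi_d>-t_d$ for all $d\ge d_*$. If $d_*>1$, then $d_*$ passes its threshold, so $\widehat d\ge d_*$ and $\Psi_{\widehat d}\ge t_{\widehat d}>0$. If $d_*=1$, then $\Psi_{\widehat d}>0$ whether or not any threshold is passed.

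Each $\Psi_d$ is a weighted sum of independent votes bounded by $6^d$. The squared weights sum to $\sum_kw_k^2/\lfloor n_k/n\rfloor\le s^2$. Hoeffding's inequality gives
$$\sum_{d\ge d_*}\mathbb P(\Psi_d\le-t_d)\le\sum_{d\ge1}\exp\Big\{-\frac{(t_d+\mu)^2}{2\cdot36^ds^2}\Big\}\le\sum_{d\ge1}e^{-36^d/2-\mu/s}\le e^{-\mu/s}$$
and
$$\mathbb P(\Psi_{d_*}\le\mu/2)\le\exp\{-\mu^2/(8\cdot36^{d_*}s^2)\}.$$
The last bound is at most $e^{-\mu/(4s)}$ if $d_*>1$, and equals $e^{-\mu^2/(288s^2)}$ if $d_*=1$. All these terms are at most $C\sigma^2/\theta^2$. This proves (4). ∎

**Lemma A.1.** *The vote (2) satisfies $|U|\le6^d$. If its inputs are independent with common mean $\theta$, then $\mathbb EU=g_d(\theta)$, where $g_d:[-1,1]\to[-1,1]$ is odd and nondecreasing. For $\theta\in(0,1]$ and $z=\sqrt{nd}\,\theta$,*
$$c\min(1,z)\le g_d(\theta)\le Cz,\qquad1-g_d(\theta)\le C/z,$$
*with absolute constants.*

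*Proof.* By multilinearity and independence, $g_d=p_d\circ G$, where
$$G(\theta)=\operatorname{Maj}_l(\theta,\dots,\theta)=\frac{\int_0^\theta(1-u^2)^{(l-1)/2}du}{\int_0^1(1-u^2)^{(l-1)/2}du}.$$
The second equality is the beta integral for a binomial tail. Both $G$ and $p_d$ are odd, nondecreasing and equal to $1$ at $1$. The denominator is of order $l^{-1/2}$, and the integrand is bounded below on $[0,1/(2\sqrt l)]$. Together with Hoeffding's inequality, this gives
$$c\min(1,\sqrt l\theta)\le G(\theta)\le C\sqrt l\theta,\qquad1-G(\theta)\le2e^{-l\theta^2/2}.$$
In particular, $\{1-G(\theta)\}/G(\theta)\le C/(\sqrt l\theta)$.

For odd $d$ we have $|T_d(u)|=|\sin(d\arcsin u)|$. Hence $|T_d(u)/u|\le\min(d,1/u)$ on $(0,1]$, and $|T_d(u)/u|\ge2d/\pi$ on $(0,1/d]$. The denominator of $p_d$ therefore lies in $[4d/\pi^2,2d]$, and for $x\in(0,1]$,
$$c\min(1,dx)\le p_d(x)\le Cdx,\qquad1-p_d(x)\le\frac{C(1-x)}{dx}.$$
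Since $n/(6d)\le l\le n/d$, composing these bounds proves the claims about $g_d$.

Finally, the Chebyshev recurrence shows that the absolute values of the coefficients of $T_d$ sum to at most $(1+\sqrt2)^d$. The denominator of $p_d$ is at least $1$, so $|U|\le\sum_j|a_{dj}|\le(1+\sqrt2)^{2d}\le6^d$. ∎

### A.2 Proof of Theorem 3.1

*Upper bound.* For the third entry, apply Theorem 2.4 with weight $1/K$ on each source, and let $\mathcal G$ consist of $K-q$ compatible sources. Then $\sigma^2=1/(Kn)$, $\bar w=q/K$, and $b_k\le\epsilon_1\delta$ on $\mathcal G$. For the second entry take $w_0=1$. For the first, label $r$ low when $\mathbb P_*\widehat m_0(r,\cdot)<\beta$. This statistic has bias at most $\sqrt B\delta$ and variance at most $1/n_*$, so Chebyshev's inequality and the integration after (4) apply.

*A family of score laws.* Let $\Gamma(r)=\min\{r/\beta,(1-r)/\alpha\}$. For $\theta\in[-\beta,\alpha]$, let $Q_\theta$ have distribution function $F_\theta(r)=r+\theta\Gamma(r)$ on $[0,1]$. Its density is $1+\theta\Gamma'$, where $\int\Gamma'=0$ and $\int(\Gamma')^2=1/(\alpha\beta)$. For $|\theta|\le\alpha\beta/2$ the density lies in $[1/2,3/2]$, so Assumption 2.2 holds. Since $F_t(\beta)=\beta+t$, for $0<t\le\alpha\beta/2$ we have
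$$|F_0(r)-\beta|+|F_t(r)-\beta|\ge2t/3\quad\text{for every }r.$$
To prove a lower bound of order $t$, it thus suffices to find two priors on $\mathcal M$ with the following properties. They have the same nuisance estimates, prior $j\in\{0,1\}$ has $F=F_{jt}$, and the two laws of the data are within total variation $1/2$.

*The term $n_*^{-1/2}$.* Let $v(x)=\pm1$ on the two halves of $[0,1]$. Give every site uniform labeled covariates and conditional score law $Q_{\alpha\beta v(x)/2}$. Set $\widehat m_k=m_0$ and $\widehat\omega_k=1$. Under hypothesis $j$, let $P_*$ have density $1+jcn_*^{-1/2}v$. Both configurations lie in $\mathcal M$, and only the law of the unlabeled sample differs. For small $c$ the requirements hold with $t=c\alpha\beta n_*^{-1/2}/2$.

*The minimum.* Let $t$ be $c_0$ times the minimum in the theorem, where $c_0$ is small and depends only on $\alpha$. Put $\delta'=\alpha\beta\delta/4$, so that $t\le\delta'/2$. Take $P_*$ uniform on $[0,1]$, $\widehat\omega_k=1$ and $\widehat m_k(r,x)=r$.

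Divide $[0,1]$ into $M$ pairs of equal cells. Let $v=\pm1$ take opposite values on the two cells of each pair, with independent fair orientations. Under hypothesis $j$, the target's conditional score law is $Q_{jt+\delta'v(x)}$. Its distribution function is within $\delta$ of $\widehat m_k$. We use three kinds of site.

- A *plain* site is compatible and has uniform covariates. Its marginal score law is $Q_{jt}$.
- A *tilted* site is compatible and has covariate density $1-(jt/\delta')v$. Its marginal score law is $Q_0$ under both hypotheses. It has $\omega_k\le2$ and $|\widehat\omega_k-\omega_k|\le2t/\delta'$.
- An *incompatible* site with parameter $\theta$ has uniform covariates and independent scores from $Q_\theta$.

Suppose no two labeled covariates fall in the same pair of cells. Averaging over $v$ then replaces each observation's joint density by that of a uniform covariate and an independent score with the stated marginal law. The probability of a repeated pair tends to zero as $M\to\infty$. It therefore suffices to compare the score samples under these marginal laws.

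If $n_0^{-1/2}\ge\epsilon_0\delta$, make the target plain. Its chi-squared divergence is $\{1+t^2/(\alpha\beta)\}^{n_0}-1=O(c_0^2)$. Otherwise make it tilted. This is allowed because $t\le2c_0\epsilon_0\delta$, and it contributes no divergence.

If $q\ge K/2$, split the sources into two groups of size at most $q$. Give the first group marginal law $Q_0$ and the second $Q_t$. Under each hypothesis one group is plain and the other incompatible, and the divergence is zero.

Now let $q\le(1/2-\gamma)K$, and consider which of the three summands of $\psi+\epsilon_1\delta$ is largest. If it is $\epsilon_1\delta$, tilt all sources. If it is $(Kn)^{-1/2}$, make them all plain, which gives divergence $O(c_0^2)$. In the remaining case $q\ge1$ and
$$t\le\frac{3c_0q}{K\sqrt{n\ell}},\qquad\ell=\min\{n,\log(e+q^2/K)\}.$$

Put $L=\lceil\ell\rceil$, $\rho=(\alpha\beta/5)\sqrt{L/n}$ and $\bar z=Lt/\rho$. Then $\bar z\le Cc_0q/K\le1/2$, and so $t\le\rho/2$. By Bernstein's inequality, the functional $p\mapsto p(t)-p(0)$ has norm at most $2\bar z$ on polynomials of degree at most $L$, with the supremum norm on $[-\rho,\rho]$. The Hahn–Banach and Riesz theorems represent it by a signed measure $\nu=\nu^+-\nu^-$ on that interval with the same norm. The functional vanishes on constants, so $\nu^+$ and $\nu^-$ have a common mass $z\le\bar z$. Define
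$$\Pi_0=\frac{D_0+\nu^+}{1+z},\qquad\Pi_1=\frac{D_t+\nu^-}{1+z}.$$
Their moments agree through order $L$. At order $i>L$ they differ by at most $t^i+2z\rho^i\le3\bar z\rho^i$.

Under hypothesis $j$, each source independently draws a parameter from $\Pi_j$. It is plain if the draw comes from the component $D_{jt}$, and incompatible otherwise. The density of its $n$ scores is
$$f_j=\int\prod_{i=1}^n\{1+\theta\Gamma'(S_i)\}\,d\Pi_j(\theta),$$
and $f_0\ge1/2$. Expanding the product into orthogonal terms and using $\binom ni\le(en/i)^i$ gives
$$\chi^2(f_1\,\|\,f_0)\le18\bar z^2\sum_{i=L+1}^n\binom ni\Big(\frac{\rho^2}{\alpha\beta}\Big)^i\le18\bar z^2e^{-L}.$$
The sum is empty if $L=n$. Otherwise $e^{-L}\le K/q^2$. In both cases $K\chi^2=O(c_0^2)$.

By Markov's inequality, more than $q$ sources are incompatible with probability at most $K\bar z/q=O(c_0)$. Condition both priors on the complementary event. The resulting priors are supported on $\mathcal M$, and their data laws are within total variation $1/2$ for small $c_0$ and large $M$. ∎

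### A.3 Proof of Theorem 3.2

We first take $B=1$. Call $\phi\in[0,\pi]$ the *angle* of $p=\sin^2(\phi/2)$. Let $\phi_0$ be the angle of $\beta$, at which $dp/d\phi=\sqrt{\alpha\beta}$. Put $a=\arcsin\{\tau/(1-\tau)\}$.

The series $h(y)=\sum_{i\ge1}y^{2i}/\{i(2i-1)\}$ shows that $h(y)/y^2$ increases from $1$ to $\log4$ on $(0,1]$. In particular $J/\sqrt n\to\infty$.

**Upper bound.** Fix $a'\in(a,\pi/2)$ and $\eta>0$ such that $a''=(1-2\eta)a'>a$. Let $N_k(r)$ count the scores at most $r$ at source $k$. With $u_j$ from Lemma A.2 below, set
$$\widehat c_j(r)=\frac1K\sum_{k=1}^Ku_j\{N_k(r)\},\qquad0\le j\le(1-\eta)J .$$
For these $j$, the lemma gives $\max u_j^2\le CK^{1-\eta}\log K$.

Let $Z=\sup_{j,r}|\widehat c_j(r)-\mathbb E\widehat c_j(r)|$. As $r$ varies, the vector of counts takes at most $Kn+1$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums give
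$$\mathbb EZ\le C\{K^{-\eta}\log K\log(nK)\}^{1/2}\to0 .$$
For each fixed $\zeta>0$, the bounded differences inequality then yields
$$\mathbb P(Z>\zeta)\le\exp(-cK^\eta/\log K)=o(1/n).$$

Call $\phi$ *plausible at $r$* if some probability measure $G$ on $[0,\pi]$ satisfies
$$\Big|\widehat c_j(r)-\Big(1-\frac qK\Big)\cos j\phi-\frac qK\int\cos ju\,dG(u)\Big|\le\zeta\quad\text{for all }j\le(1-\eta)J .$$
On $\{Z\le\zeta\}$, the angle of $F(r)$ is plausible at every $r$. If $\phi$ and $\phi'$ are both plausible at $r$, then every cosine polynomial $g(u)=\sum_{j\le(1-\eta)J}g_j\cos ju$ satisfies
$$\Big(1-\frac qK\Big)|g(\phi')-g(\phi)|\le\frac{2q}K\|g\|_\infty+2\zeta\sum_j|g_j|.\tag{7}$$

We show that this is impossible when $\phi\le\phi_0-a'/J$ and $\phi'\ge\phi_0+a'/J$. Given $\kappa>0$, we construct such a polynomial $g$ with
$$\|g\|_\infty\le1+\kappa,\qquad g(\phi')-g(\phi)\ge2\sin a''-4\kappa,\qquad\sum_j|g_j|\le A,\tag{8}$$
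where $A$ does not depend on $n,K,\phi,\phi'$.

Put $t=(\phi'-\phi)/2$, $\bar\phi=(\phi+\phi')/2$ and $d=\min(\phi_0,\pi-\phi_0)/2$. Choose an integer $s$ with $\cos^{2s}(d/2)\le\kappa$. Then choose $0<t_0\le\min(d,\pi/2-a'')$ with $\cos^{2s}(t_0/2)\ge1-\kappa$.

If $t\le t_0$, let $j=\lceil a''/t\rceil$ and
$$H(u)=\sin(ju)\cos^{2s}(u/2),\qquad g(u)=H(u-\bar\phi)+H(-u-\bar\phi).$$
This is a cosine polynomial of degree at most $(1-2\eta)J+1+s$, which is eventually below $(1-\eta)J$. The absolute values of its coefficients sum to at most $2$. Since $\bar\phi\in[d,\pi-d]$, its second term is at most $\kappa$ in absolute value on $[0,\pi]$. As $a''\le jt\le\pi/2$, (8) follows.

If $t>t_0$, consider the even periodic function equal to $-1$ on $[0,\phi]$, equal to $1$ on $[\phi',\pi]$, and linear in between. It is $1/t_0$-Lipschitz, so its Fejér mean of a fixed order depending on $(t_0,\kappa)$ satisfies (8).

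Since $(1-\tau)\sin a''>\tau$, choosing first $\kappa$ and then $\zeta$ small makes (7) and (8) contradictory for large $n,K$. Define
$$\widehat r=\inf\{r\in[0,1]:\text{no }\phi\le\phi_0-a'/J\text{ is plausible at }r\},$$
with $\inf\emptyset=1$. On $\{Z\le\zeta\}$, this set excludes every $r$ for which the angle of $F(r)$ is at most $\phi_0-a'/J$. It contains every $r$ for which that angle is at least $\phi_0+a'/J$. By continuity, the angle of $F(\widehat r)$ is within $a'/J$ of $\phi_0$. Since $J\le n$,
$$\mathbb E|\Delta|\le(1+o(1))\sqrt{\alpha\beta}\,a'/J$$
uniformly over $\mathcal M_1$. Let $a'\downarrow a$.

**Lower bound.** Fix $a'\in(0,a)$. Because $\sin a/(1+\sin a)=\tau$, we can choose a small $\eta>0$ such that $(1+3\eta)a'<\pi/2$ and
$$\eta+\frac{\bar z}{1+\bar z}<\tau,\qquad\text{where }\bar z=\frac{\sin\{(1+3\eta)a'\}}{1-2\eta^2}.\tag{9}$$
Put $t=a'/J$, $\phi_\pm=\phi_0\pm t$, $J_1=\lceil(1+\eta)J\rceil$ and $v=K^\eta/\sqrt n$. For $i=1,2,3$, let $\Theta_i=\{\phi\in[0,\pi]:|\phi-\phi_0|\le iv\}$.

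*Step 1: the priors.* If a real trigonometric polynomial $g$ has degree at most $L$ and $|g|\le1$, then $\arcsin g$ is $L$-Lipschitz by the Bernstein–Szegő inequality. Thus, on trigonometric polynomials of degree at most $(1+3\eta)J$, the functional $g\mapsto g(\phi_+)-g(\phi_-)$ has norm at most $2\sin\{(1+3\eta)a'\}$. Represent it by a signed measure $\nu'$ on the circle with the same norm.

To localize $\nu'$, take $l=\lceil1/\eta\rceil$, $s=\lfloor\eta J/l\rfloor$ and
$$H(u)=\Big\{\frac{\sin(su/2)}{s\sin(u/2)}\Big\}^{2l}.$$
This even trigonometric polynomial has degree at most $\eta J$, takes values in $[0,1]$, and has $H(0)=1$. It satisfies $H(u)\le\{\pi/(s|u|)\}^{2l}$ for $|u|\le\pi$. Since $|H''|\le(\eta J)^2$, we also have $H(t)\ge1-2\eta^2$.

Let $\nu$ be the image of $H(u-\phi_0)\,d\nu'(u)/H(t)$ under the map $u\mapsto|u|$ on $(-\pi,\pi]$. Then
$$\int\cos ju\,d\nu(u)=\cos j\phi_+-\cos j\phi_-,\qquad0\le j\le J_1 .$$
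Its positive and negative parts have a common mass $z\le\bar z$. Because $s/\sqrt n\to\infty$, the decay of $H$ gives $|\nu|(\Theta_1^c)=O(K^{-2})$. Define
$$\Pi_\pm=(1-\eta)\frac{D_{\phi_\pm}+\nu^\mp}{1+z}+\eta\operatorname{Unif}(\Theta_3).$$
These priors have equal cosine moments through order $J_1$.

Take constant covariates. Associate with $\phi$ the law $Q_\theta$ of Section A.2 for which $\beta+\theta=\sin^2(\phi/2)$. Under hypothesis $\pm$, the target has angle $\phi_\pm$, and the sources draw their angles independently from $\Pi_\pm$. By (9) and the law of large numbers, at most $q$ sources are incompatible with probability tending to one.

*Step 2: the priors cannot be distinguished.* At each source, the number of scores at most $\beta$ is sufficient. Let $\mathsf b_x(\phi)$ be its binomial mass function, and put
$$\bar{\mathsf b}_x=\frac1\pi\int_0^\pi\mathsf b_x(\phi)\,d\phi,\qquad f_\pm(x)=\int\mathsf b_x\,d\Pi_\pm .$$
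Lemma A.3 below, the bound $\binom{2n}n\ge4^n/(2\sqrt n)$, and Chernoff's inequality give
$$\sum_x\frac{\{f_+(x)-f_-(x)\}^2}{\bar{\mathsf b}_x}\le8\sum_{J_1<j\le n}\frac{\binom{2n}{n+j}}{\binom{2n}n}\le16\sqrt n\,K^{-(1+\eta)^2}.\tag{10}$$
Indeed, the sum is empty if $J_1\ge n$. Otherwise $nh(J/n)=\log K$, and so the Chernoff exponent satisfies $nh(J_1/n)\ge(1+\eta)^2\log K$.

The Kullback–Leibler divergence between Bernoulli laws whose angles differ by $u$ is at least $-2\log\cos(u/2)\ge u^2/4$. By Chernoff's inequality, the angle of a sample proportion differs from the true angle by $v$ or more with probability at most
$$2e^{-nv^2/4}=2\exp(-K^{2\eta}/4)=o\{1/(nK)\}.\tag{11}$$

Let $\mathcal X$ be the set of $x$ for which the angle of $x/n$ lies in $\Theta_2$. The arcsine density is at least $2/\pi$, so $\bar{\mathsf b}_x\ge2/\{\pi(n+1)\}$. By (11), eventually $\int_{\Theta_3}\mathsf b_x\ge\pi\bar{\mathsf b}_x/2$ for all $x\in\mathcal X$. The uniform component of $\Pi_-$ therefore gives $f_-(x)\ge\eta\bar{\mathsf b}_x/(4v)$ on $\mathcal X$.

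The uniform components cancel in $\Pi_+-\Pi_-$, and the remaining components put mass $O(K^{-2})$ outside $\Theta_1$. Hence (11) gives $\sum_{x\notin\mathcal X}|f_+(x)-f_-(x)|=o(1/K)$. Combining these facts with (10),
$$\sum_x\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\sum_{x\in\mathcal X}\frac{(f_+-f_-)^2}{f_-}+\sum_{x\notin\mathcal X}|f_+-f_-|\le\frac{64}\eta K^{\eta-(1+\eta)^2}+o(1/K)=o(1/K).$$
The total variation between the two joint laws of the $K$ sources thus tends to zero. The same holds for the target sample, because $n_0t^2\to0$. It remains true after conditioning the priors on having at most $q$ incompatible sources.

*Step 3: the loss.* The two target laws are $Q_{\theta_\pm}$, with $\theta_\pm\sim\pm\sqrt{\alpha\beta}\,t$. For every $r$,
$$|F_{\theta_+}(r)-\beta|+|F_{\theta_-}(r)-\beta|\ge(\theta_+-\theta_-)\Gamma(r).$$
If $|r-\beta|\le\sqrt t$, then $\Gamma(r)=1-o(1)$. Otherwise the left side is at least $\sqrt t-O(t)$. It is therefore at least $(2-o(1))\sqrt{\alpha\beta}\,t$, uniformly in $r$. By Step 2, every rule has risk at least $(1-o(1))\sqrt{\alpha\beta}\,a'/J$ under one of the two priors. Let $a'\uparrow a$.

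**Known covariate shift.** Let $\log K=o(n)$, so that $J\sim\sqrt{n\log K}$, and fix a small $\eta>0$.

For the upper bound we use rejection sampling, as in Park et al. (2022). Keep each source observation with probability $\omega_k(X)/B$. Given the numbers kept, the retained scores are i.i.d. within each source, and have distribution function $F$ at compatible sources. Except with probability $Ke^{-cn}=o(1/n)$, every source keeps at least $\lfloor(1-\eta)n/B\rfloor$ scores. Apply the case $B=1$ with this sample size.

For the lower bound, let $X\in\{0,1\}$, with $X=1$ throughout the target and $P_k(X=1)=1/B$ at each source. Give the scores at $X=0$ one fixed law. Except with probability $o(1/n)$, this experiment can be simulated from the experiment with $B=1$ and source size $\lceil(1+\eta)n/B\rceil$. The lower bound for that experiment therefore applies. Letting $\eta\downarrow0$ in both bounds completes the proof. ∎

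The next lemma bounds the Bernstein coefficients of Chebyshev polynomials. Vinayak et al. (2019) use a bound of this kind. We need the exact exponent, with no polynomial factor in $n$.

**Lemma A.2.** *For each integer $0\le j\le n$ there is a function $u_j$ on $\{0,\dots,n\}$ such that $\sum_xu_j(x)\mathsf b_x(\phi)=\cos j\phi$ for all $\phi$, and*
$$\max_xu_j(x)^2\le C(2+\mathcal I)e^{\mathcal I},\qquad\mathcal I=nh(j/n).$$

*Proof.* Write $f(z)=(1+z)^{n+j}(1-z)^{n-j}=\sum_lf_lz^l$. Taking real parts in
$$e^{ij\phi}=\{\cos(\phi/2)+i\sin(\phi/2)\}^{n+j}\{\cos(\phi/2)-i\sin(\phi/2)\}^{n-j}$$
shows that $u_j(x)=(-1)^xf_{2x}/\binom nx$ has the required mean. It has absolute value $1$ at $x=0$ and $x=n$.

For the other $x$, put $p=x/n$, $\rho^2=p/(1-p)$, $v=2\sqrt{p(1-p)}$ and $y=j/n$. Pinsker's inequality gives
$$|f(\rho e^{it})|^2=(1+\rho^2)^{2n}(1+v\cos t)^{n+j}(1-v\cos t)^{n-j}\le(1+\rho^2)^{2n}e^{\mathcal I-n(v\cos t-y)^2}.$$
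By Cauchy's formula,
$$|u_j(x)|\le\frac{e^{\mathcal I/2}}{\binom nxp^x(1-p)^{n-x}}\cdot\frac1{2\pi}\int_0^{2\pi}e^{-n(v\cos t-y)^2/2}\,dt .$$
The binomial probability in the denominator is at least $c/(v\sqrt n)$, by Stirling's formula. Let $\kappa=1/(2+\mathcal I)$. We have $(u-y)^2\ge\kappa u^2-2\kappa y^2$ for all $u$, and $ny^2\le\mathcal I$. The integral is therefore at most
$$e\int_0^{2\pi}e^{-n\kappa v^2\cos^2(t)/2}\,dt\le\frac{C}{v\sqrt{n\kappa}}.$$
Combining the two estimates proves the lemma. ∎

The last lemma is the known spectral decomposition of the beta-binomial kernel (Diaconis et al., 2008). We include the short proof.

**Lemma A.3.** *With $\lambda_j=\binom{2n}{n+j}/\binom{2n}n$,*
$$\sum_{x=0}^n\frac{\mathsf b_x(\phi)\mathsf b_x(\phi')}{\bar{\mathsf b}_x}=1+2\sum_{j=1}^n\lambda_j\cos j\phi\,\cos j\phi'.$$

*Proof.* For uniform $\phi$, the variable $p=\sin^2(\phi/2)$ has the $\mathrm{Beta}(1/2,1/2)$ law. Let $N\mid p\sim\mathrm{Bin}(n,p)$. The left side is the kernel of the self-adjoint operator $g\mapsto\mathbb E[\mathbb E\{g(p)\mid N\}\mid p]$, whose range consists of polynomials of degree at most $n$. Since
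$$\mathbb E(p^j\mid N)=\prod_{i=0}^{j-1}\frac{N+1/2+i}{n+1+i},$$
the operator maps $p^j$ to a polynomial of degree $j$ with leading coefficient $\prod_{i<j}(n-i)/(n+1+i)=\lambda_j$, for $j\le n$. Its eigenfunctions are therefore the orthonormal polynomials of this beta law, namely $1$ and $\sqrt2\cos j\phi$, with eigenvalues $\lambda_j$. ∎
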